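# Anti-Hebbian Fitting of Arbitrary Stationary Data With Vanishing or Constant Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A linear unit with an anti-Hebbian rule is shown to extract the minor component of every stationary ergodic input that has one. No independence, mixing, or finite correlation matrix is needed: a finite mean square in one direction suffices. With gain $a/t$ the convergence is almost sure. With a constant gain, the long-run error tends to zero with the gain, apart from a thin set of gains. Such exceptional gains do occur, and our bound on their size is sharp.*

**Keywords**—Anti-Hebbian learning, Minor components, Total least squares, Constant gain, Heavy tails, Ergodic inputs, Lyapunov exponents.

## 1. INTRODUCTION

A single linear unit can solve an eigenvector problem while seeing its data one point at a time. With Hebbian learning it finds the principal component (Oja, 1982). Xu, Oja, and Suen (1992) reversed the sign of the update and used the unit for Total Least Squares (TLS) fitting. Their main theorem concerns the averaged differential equation of the rule. If the input correlation matrix has a simple smallest eigenvalue, and the initial weight is not orthogonal to its eigenvector, then the normalized flow tends to that eigenvector. The theorem does not cover the learning rule itself. Its link to the rule requires a vanishing gain, whereas their experiments end with a constant one.

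The theory has since grown in three directions. First, the classical almost sure results for independent inputs (Krasulina, 1969; Oja & Karhunen, 1985) have been supplemented by rates (Allen-Zhu & Li, 2017; Chen, 2018; Jain et al., 2016). These now hold without an eigengap under a fourth moment condition (Gu et al., 2026). Second, wider classes of inputs have been treated, including Markov chains (Kumar & Sarkar, 2023) and heavy-tailed elliptical laws (Pham, Rinaldo, & Sarkar, 2026). Third, constant gains have been studied. The general long-run theory concerns Markov recursions and excludes unstable equilibria through assumptions on the noise (Benaïm, 1998; Fort & Pagès, 1999). For arbitrary bounded sequences, a recent preprint obtains nearly optimal regret by drawing the gain at random ("Nearly optimal online PCA," 2026).

Two questions remain. The results above require a finite correlation matrix, or a symmetry that replaces it. This is natural for principal components, but points that spread very widely along a hyperplane should be no obstacle to fitting it. Can the assumption be dropped? Also, for a general stationary input, does the averaged equation describe a unit that runs forever at a small constant gain?

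In this paper we answer both questions. With gain $a/t$, the unit converges for every stationary ergodic input whose TLS problem has a finite optimum. With a constant gain, the prediction of the averaged equation can fail at arbitrarily small gains, even for unit vectors in the plane. It holds, for all the same inputs, outside a thin set of gains, and our thinness condition cannot be strengthened. To our knowledge these results are new.

## 2. FITTING PROBLEMS WITHOUT A CORRELATION MATRIX

Let $\mathbf x(1),\mathbf x(2),\ldots$ be a stationary ergodic sequence in $\mathbb R^n$, $n\ge2$. For a unit vector $\mathbf m$, the mean squared distance from the data to the hyperplane $\mathbf m^T\mathbf x=0$ is

$$q(\mathbf m)=E(\mathbf m^T\mathbf x)^2\in[0,\infty]. \tag{1}$$

Our only further assumption is

$$\lambda=\inf_{\|\mathbf m\|=1}q(\mathbf m)<\infty. \tag{2}$$

Without it, every hyperplane has infinite error.

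Define $q$ by eqn (1) for all vectors. The set $V=\{\mathbf m:q(\mathbf m)<\infty\}$ is a subspace. Let $Q$ be the orthogonal projector onto $V$, and put $R=E(Q\mathbf x\mathbf x^TQ)$. Then $\lambda$ is the smallest eigenvalue of $R$ restricted to $V$. We call its eigenspace $\mathcal M\subseteq V$ the *minor subspace*, and write $d(\mathbf u)$ for the distance from $\mathbf u$ to $\mathcal M$. There is a number $g>0$ such that

$$q(\mathbf u)\ge\lambda+g\,d(\mathbf u)^2\quad\text{for all unit vectors }\mathbf u. \tag{3}$$

The setting of Xu et al. (1992) is $V=\mathbb R^n$ and $\dim\mathcal M=1$. For an example outside it, place points on a line through the origin of the plane at Cauchy distributed positions, and add noise of finite variance. No correlation matrix exists, but $V=\mathcal M$ is the normal to the line.

## 3. NEURAL UNIT AS A MINOR COMPONENT ANALYZER

Let the unit have weights $\mathbf m(t)$ and output $z(t)=\mathbf m(t)^T\mathbf x(t)$. We use the anti-Hebbian rule

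$$\mathbf m(t+1)=\mathbf m(t)-\frac{\alpha(t)}{1+\alpha(t)r(t)}\,z(t)\mathbf x(t),\qquad \mathbf u(t)=\frac{\mathbf m(t)}{\|\mathbf m(t)\|}. \tag{4}$$

Here $r(t)=r(\mathbf x(t))$, where $r$ is any finite Borel function with $r(\mathbf x)\ge\|\mathbf x\|^2$. The weights may be renormalized at any step without changing $\mathbf u(t)$.

The rule has familiar special cases. For bounded inputs $r$ may be constant, and eqn (4) is the plain normalized anti-Hebbian rule (Thompson, 1979) with a relabeled gain. The choice $r=\|\mathbf x\|^2$ is always available and gives the gain of the normalized LMS filter. To first order in $\alpha$, the update of $\mathbf u(t)$ is that of Xu et al. (1992). When $V=\mathbb R^n$, its averaged equation is their eqn (8f) on the unit sphere,

$$d\mathbf u/dt=-R\mathbf u+(\mathbf u^TR\mathbf u)\mathbf u. \tag{5}$$

For a constant gain $\alpha$, define the residual

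$$\rho(t)=\frac{\mathbf u(t)^T\mathbf x(t)}{1+\alpha r(t)}. \tag{6}$$

Divide the gains into octaves $I_k=(2^{-k},2^{1-k}]$, $k\ge1$. Suppose that a measurable set $\mathcal E\subset(0,1]$ fills a fraction $p_k$ of $I_k$. We call $\mathcal E$ *thin* if

$$\sum_k\frac1{\log(2/p_k)}<\infty, \tag{7}$$

where a term with $p_k=0$ is zero. This is much stronger than $\sum_kp_k<\infty$. For instance, $p_k=e^{-k}$ does not satisfy it.

**THEOREM 1.** *Let the input be stationary and ergodic, and let eqn (2) hold.*

1. *Let $\alpha(t)=a/t$ with any $a>0$. Almost surely there is a proper subspace $Z$, depending on the input sequence, such that for every $\mathbf m(1)\notin Z$,*

$$\lim_{t\to\infty}d(\mathbf u(t))=0,\qquad \lim_{t\to\infty}\frac{-\log\|\mathbf m(t)\|}{a\log t}=\lambda. \tag{8}$$

*If $\mathcal M$ is spanned by a unit vector $\mathbf c$, then $\mathbf u(t)$ tends to $\mathbf c$ or to $-\mathbf c$.*

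2. *Let $\alpha(t)=\alpha$, and let $\mathbf m(1)$ be uniform on the unit sphere and independent of the input. There are a nonrandom thin set $\mathcal E$ and nonrandom numbers $\varepsilon(\alpha)$, tending to zero as $\alpha\to0$ outside $\mathcal E$, such that for each $\alpha\in(0,1]\setminus\mathcal E$, almost surely*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}d(\mathbf u(t))^2\le\varepsilon(\alpha),\qquad \limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}\rho(t)^2-\lambda\Big|\le\varepsilon(\alpha). \tag{9}$$

All proofs are given in the Appendix.

*Remarks.* (a) If $V=\mathbb R^n$, part (1) gives $\mathbf u(t)^TR\mathbf u(t)\to\lambda$. Thus both conclusions of Xu et al. (1992) for the normalized flow hold for the learning rule. The condition $\mathbf m(1)\notin Z$ replaces their nonorthogonality condition, and a uniform random start meets it almost surely.

(b) In part (2), time tends to infinity before the gain tends to zero. Approximation by eqn (5) on finite time intervals cannot justify this order of limits, as Section 5 shows.

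(c) The denominator in eqn (4) tends to one for each fixed input as $\alpha\to0$. The adaptive factor $1/\|\mathbf x\|^2$ of Xu et al. (1992) also controls large inputs, but it changes the target to the minor component of $E(\mathbf x\mathbf x^T/\|\mathbf x\|^2)$. If $\mathbf x=(2,0)^T$ with probability $1/3$ and $(0,1)^T$ otherwise, that target is perpendicular to the TLS solution.

## 4. A BOUND FOR EVERY FINITE DATA SET

Part (2) of Theorem 1 rests on an inequality with no statistical assumptions. Take any $\mathbf x(1),\ldots,\mathbf x(T)$, and let $\lambda_T$ be their optimal mean squared TLS error. The smallest rate at which the rule contracts a weight vector is

$$\Lambda_T(\alpha)=\min_{\mathbf m(1)\ne0}\frac1{\alpha T}\log\frac{\|\mathbf m(1)\|}{\|\mathbf m(T+1)\|}. \tag{10}$$

We measure a function $F$ of the gain on the octave $I_k$ by the exponential Orlicz norm

$$\|F\|_k=\inf\Big\{b>0:\ 2^k\int_{I_k}e^{|F(\alpha)|/b}\,d\alpha\le2\Big\}.$$

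By Markov's inequality, $F$ exceeds $\delta>0$ on at most a fraction $2e^{-\delta/\|F\|_k}$ of $I_k$.

**THEOREM 2.** *For every finite data set, presented in any order,*

$$\sum_{k\ge1}\big\|(\Lambda_T-\lambda_T)_+\big\|_k\le130\,\lambda_T. \tag{11}$$

*Moreover, for every $\alpha>0$ and $0<\epsilon<1$, a uniform random start gives, with probability at least $1-\epsilon$,*

$$\frac1T\sum_{t\le T}\rho(t)^2\le\Lambda_T(\alpha)+\frac{\log(\sqrt n/\epsilon)}{\alpha T}. \tag{12}$$

So the excess of $\Lambda_T$ over the TLS optimum, added over all octaves, is at most a constant multiple of that optimum. The constant does not depend on the dimension, the number of points, or their size.

The proof treats the gain as a complex variable. Bounding matrix products from below by subharmonicity goes back to Herman (1983), and complex interpolation serves a similar purpose in Sutter, Berta, and Tomamichel (2017). The closest work is "Nearly optimal online PCA" (2026), which also studies a matrix element of the product as a rational function of the step size. Its guarantee refers to a randomly drawn step size. Equation (11) resolves the gains octave by octave, scales with the optimal error, and needs no bound on the data. Thin exceptional sets for potentials in a half-plane are classical (Ahlfors & Heins, 1949; Lelong-Ferrand, 1949), and eqn (7) is a condition of that type.

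## 5. LIMITS ON THE LEARNING RATES

We now show that the restrictions on the gain in Theorem 1 come from the problem itself. In part (1), the order $1/t$ cannot be raised.

**PROPOSITION 1.** *Let $r=\|\mathbf x\|^2$, $\alpha(t)\to0$, and $t\alpha(t)\to\infty$. There is an independent, identically distributed input in the plane, with $V=\mathbb R^2$ and $\dim\mathcal M=1$, for which almost surely $d(\mathbf u(t))$ fails to tend to zero from every nonzero start.*

In part (2), the exceptional set cannot be omitted, and condition (7) cannot be strengthened.

**THEOREM 3.** *Let $p_1,p_2,\ldots\in(0,1)$ satisfy $\sum_j1/\log(2/p_j)<\infty$. There are a stationary ergodic sequence of unit vectors in the plane, with $\dim\mathcal M=1$, and integers $k_1<k_2<\cdots$ with the following property. Take $r=1$. For all sufficiently large $j$, almost surely, every gain in $(2^{-k_j},(1+p_j)2^{-k_j}]$ and every nonzero start give*

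$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}d(\mathbf u(t))^2\ge0.4. \tag{13}$$

A direction drawn at random has $E\,d(\mathbf u)^2=0.5$, so at these gains the unit learns almost nothing. Together, Theorems 1 and 3 give an exact criterion. Some input makes the rule fail by a fixed amount on fractions $p_j$ of distinct octaves, for all large $j$, if and only if $\sum_j1/\log(2/p_j)<\infty$.

The construction inserts rare stretches of data that move the least contracted direction onto the most contracted one. This mechanism is known from the discontinuity of Lyapunov exponents (Bochi, 2002; Kifer, 1982). Here its cost is matched to eqn (7).

## 6. HIGH-ORDER UNITS FOR CURVES AND SURFACES

To fit a surface $\sum_im_if_i(\mathbf x)=0$, the unit receives the feature vector $\mathbf f(\mathbf x(t))$. As in Xu et al. (1992), distance is then measured in feature space. Measurable features of a stationary ergodic input are again stationary and ergodic. Theorem 1 therefore applies whenever one nontrivial combination of the features has a finite mean square.

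This matters for polynomial features, whose tails are heavier than those of the data. For example, let $\mathbf x=(s,\ s^2+\nu)^T$, where $Es^2=\infty$ and $E\nu^2<\infty$, and take $\mathbf f=(x_1^2,x_1,x_2)^T$. Every feature has an infinite mean square. Yet $V$ is spanned by $(1,0,-1)^T$, so with gain $a/t$ the unit converges to the exact parabola.

## 7. CONCLUSIONS

The anti-Hebbian unit finds the minor component of a stationary ergodic input whenever the TLS problem has a finite optimum. A gain $a/t$ gives almost sure convergence. A small constant gain gives a small long-run error outside a thin set of gains, and the thinness condition is sharp.

The results concern the explicitly normalized rule (4). The recursions of Xu et al. (1992) agree with it to first order in the gain and are not analyzed here. Theorem 1 gives no rate of convergence, so it complements the rates known for independent light-tailed inputs.

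## APPENDIX

### 1. Preliminary Estimates

Write

$$P(t)=\frac{\alpha(t)\mathbf x(t)\mathbf x(t)^T}{1+\alpha(t)r(t)},\qquad A(t)=I-P(t),\qquad \Pi(s,t)=A(t-1)\cdots A(s).$$

The eigenvalues of $P(t)$ lie in $[0,1)$. Hence $A(t)$ is an invertible symmetric contraction, and

$$\|P\mathbf m\|^2\le\mathbf m^TP\mathbf m\le\|\mathbf m\|^2-\|A\mathbf m\|^2. \tag{A1}$$

For a constant gain, put $\ell(t)=\alpha^{-1}\log(\|\mathbf m(t)\|/\|\mathbf m(t+1)\|)$. Then

$$2\alpha\ell(t)\ge1-\|A\mathbf u\|^2=\frac{\alpha(\mathbf u^T\mathbf x)^2}{1+\alpha r}\Big(2-\frac{\alpha\|\mathbf x\|^2}{1+\alpha r}\Big)\ge2\alpha\rho(t)^2.$$

Also $\|\mathbf u(t+1)-\mathbf u(t)\|\le2\|P\mathbf u\|$. Together with eqn (A1), this gives

$$\rho(t)^2\le\ell(t),\qquad \|\mathbf u(t+1)-\mathbf u(t)\|^2\le8\alpha\ell(t). \tag{A2}$$

Note that $\Lambda_T(\alpha)=-(\alpha T)^{-1}\log\|\Pi(1,T+1)\|$. If $\mathbf v_T$ is a leading right singular vector of this product, of unit length, then

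$$\Lambda_T(\alpha)\le\frac1T\sum_{t\le T}\ell(t)\le\Lambda_T(\alpha)+\frac1{\alpha T}\log\frac1{|\mathbf v_T^T\mathbf u(1)|}. \tag{A3}$$

For a uniform random start, $\Pr(|\mathbf v_T^T\mathbf u(1)|\le s)\le s\sqrt n$.

For an integer $K\ge1$, let $Y_K(t)=\mathbf x(t)\mathbf x(t)^T\mathbf 1\{r(t)\le K\}$, $R_K=EY_K(t)$, and $q_K(\mathbf m)=\mathbf m^TR_K\mathbf m$. Then $q_K$ increases pointwise to $q$.

We will use Dini's argument in the following form. If continuous functions on a compact set decrease to a limit with values in $[-\infty,0]$, then the limit of their maxima is at most zero. In particular, by eqn (3), for every $\eta>0$ there is a $K$ such that

$$q_K(\mathbf u)\ge\lambda+g\,d(\mathbf u)^2-\eta\quad\text{for all unit }\mathbf u. \tag{A4}$$

In the next lemma, matrices carry the Frobenius norm and inner product.

**LEMMA.** *For each $K$ and $\eta>0$ there is a nonrandom $C=C(K,\eta)$ with the following property. Almost surely, for all large $T$ and all matrices $M(1),\ldots,M(T)$ of norm at most one,*

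$$\Big|\sum_{t\le T}\langle M(t),Y_K(t)-R_K\rangle\Big|\le\eta T+C\Big(1+\sum_{t<T}\|M(t+1)-M(t)\|\Big). \tag{A5}$$

*The matrices may depend on the whole input sequence.*

*Proof.* Put $D(t)=Y_K(t)-R_K$, so that $\|D(t)\|\le2K$. Let $\bar D(t)=p^{-1}\sum_{j=0}^{p-1}D(t+j)$. By the mean ergodic theorem, we can choose $p$ with $E\|\bar D(1)\|<\eta$. By Birkhoff's theorem, $\sum_{t\le T}\|\bar D(t)\|\le\eta T$ for all large $T$.

Extend $M$ by zero outside $[1,T]$. Then

$$\sum_t\langle M(t),D(t)-\bar D(t)\rangle=\frac1p\sum_{j=0}^{p-1}\sum_t\langle M(t)-M(t-j),D(t)\rangle.$$

The absolute value of the right side is at most $2Kp\,(2+\sum_{t<T}\|M(t+1)-M(t)\|)$. Take $C=4Kp$. QED.

We work on the event where the Lemma holds for all $K$ and all rational $\eta$.

### 2. The Proof of Part (1) of Theorem 1

For $y\ge1$ let $S(y)=y^{-aR}Q$. The main step is to show that almost surely

$$\max_{2T\le T'\le4T}\|\Pi(T,T')-S(T'/T)\|\to0. \tag{A6}$$

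A limit that vanishes on $V^\perp$ is familiar from monotone convergence of quadratic forms (Simon, 1978). Large inputs will be handled by the energy inequality of normalized LMS theory (Hassibi, Sayed, & Kailath, 1996).

*Vectors in $V$.* Take a unit vector $\mathbf w_0\in V$. For $T\le t\le4T$ put

$$\mathbf m(t)=\Pi(T,t)\mathbf w_0,\qquad \mathbf w(t)=S(t/T)\mathbf w_0,\qquad \mathbf e(t)=\mathbf m(t)-\mathbf w(t).$$

By eqn (A1), $\sum\|P\mathbf m\|^2\le1$, so

$$\sum_{T\le t<4T}\|P(t)\mathbf m(t)\|\le\sqrt{3T}. \tag{A7}$$

Fix $K$. Implied constants may depend on $K$, $a$, and $R$. Since $\mathbf w(t+1)=\mathbf w-\alpha R\mathbf w+O(T^{-2})$,

$$\|\mathbf e(t+1)\|^2-\|\mathbf e\|^2=-2\mathbf e^TP\mathbf m+\|P\mathbf m\|^2+2\alpha\,\mathbf e^TR\mathbf w+O\big(\|P\mathbf m\|/T+T^{-2}\big). \tag{A8}$$

If $r(t)\le K$, the first two terms on the right equal $-2\alpha\,\mathbf e^TY_K\mathbf m+O(T^{-2})$. If $r(t)>K$, then $Y_K=0$, and by eqn (A1) those terms are at most

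$$-2\mathbf e^TP\mathbf m+\mathbf m^TP\mathbf m=\mathbf w^TP\mathbf w-\mathbf e^TP\mathbf e\le\alpha\|Q\mathbf x\|^2.$$

Summing eqn (A8) and using eqn (A7), we get, uniformly in $T\le T'\le4T$,

$$\|\mathbf e(T')\|^2\le\frac aT\sum_{t\le4T}\|Q\mathbf x(t)\|^2\mathbf 1\{r(t)>K\}+2\sum_{T\le t<T'}\alpha\,\mathbf e^T(R\mathbf w-Y_K\mathbf m)+o(1). \tag{A9}$$

Apply the Lemma, with horizon $4T$, to $M(t)=(T/2t)\,\mathbf e(t)\mathbf m(t)^T$ on $[T,T')$ and zero elsewhere. By eqn (A7) its total variation is $O(\sqrt T)$. As $\eta$ is arbitrary, we may replace $Y_K$ by $R_K$ in eqn (A9) at a uniform cost $o(1)$. Next,

$$\mathbf e^T(R\mathbf w-R_K(\mathbf e+\mathbf w))\le\phi_K(\mathbf e,\mathbf w):=\mathbf e^TR\mathbf w+\tfrac14q(\mathbf w)-q_K(\mathbf e+\tfrac12\mathbf w).$$

Consider the compact set $\|\mathbf e\|\le2$, $\mathbf w\in V$, $\|\mathbf w\|\le1$. On it, $\phi_K$ decreases to $-q(\mathbf e)$ if $\mathbf e\in V$, and to $-\infty$ otherwise. Birkhoff's theorem and $\sum_{T\le t<4T}\alpha(t)\le3a$ give

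$$\limsup_{T\to\infty}\max_{T'}\|\mathbf e(T')\|^2\le4a\,E\big[\|Q\mathbf x\|^2\mathbf 1\{r>K\}\big]+6a\,(\max\phi_K)_+.$$

Both terms tend to zero as $K\to\infty$, the first by dominated convergence and the second by Dini's argument. Taking $\mathbf w_0$ from a basis of $V$, we obtain

$$\max_{T\le T'\le4T}\|\Pi(T,T')Q-S(T'/T)\|\to0. \tag{A10}$$

The transpose of $\Pi(T,T')$ has the same factors in reverse order. Run the same argument from $t=T'$ down to $t=T$, with $\mathbf w(t)=S(T'/t)\mathbf w_0$. The Lemma does not depend on the direction of time, so eqn (A10) also holds with $\Pi(T,T')^T$ in place of $\Pi(T,T')$.

*Vectors in $V^\perp$.* Now let $\mathbf m(t)=\Pi(T,t)\mathbf v$ for a unit vector $\mathbf v\in V^\perp$. The transposed form of eqn (A10) shows that $Q\mathbf m(t)\to0$ uniformly on $[T,4T]$. By eqn (A1),

$$1\ge\sum_{T\le t<2T}\mathbf m^TP\mathbf m\ge\frac{a}{2T(1+aK/T)}\sum_{T\le t<2T}\mathbf m^TY_K\mathbf m.$$

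The Lemma with $M=\mathbf m\mathbf m^T$ now gives $T^{-1}\sum_{T\le t<2T}q_K(\mathbf m(t))\le2/a+o(1)$.

Let $\nu_K$ be the minimum of $q_K$ on the unit sphere of $V^\perp$. By Dini's argument, $\nu_K\to\infty$. Since $Q\mathbf m(t)\to0$ and $\|\mathbf m(t)\|$ is nonincreasing,

$$\limsup_{T\to\infty}\|\mathbf m(2T)\|^2\le\frac2{a\nu_K}$$

for all large $K$. Hence $\mathbf m(T')\to0$ uniformly for $T'\ge2T$. This proves eqn (A6).

*Convergence of the direction.* Return to the actual weight sequence. The matrix $S(2)$ acts on $\mathcal M$ as $s_1=2^{-a\lambda}$, and has norm $s_2<s_1$ on $\mathcal M^\perp$. By eqn (A6), $\epsilon_j=\|\Pi(2^j,2^{j+1})-S(2)\|\to0$.

Let $y_j\in[0,\infty]$ be the tangent of the angle between $\mathbf m(2^j)$ and $\mathcal M$. Fix $H>0$. If $y_j\le H$ and $j$ is large, then

$$y_{j+1}\le\frac{s_2y_j+\epsilon_j(1+H)}{s_1-\epsilon_j(1+H)}.$$

So there is an index, depending on $H$ but not on the start, beyond which $y_j\le H$ persists and forces $y_j\to0$. Thus either $y_j\to0$ or $y_j\to\infty$. In the first case $\|\mathbf m(2^j)\|^{1/j}\to s_1$. In the second case its upper limit is at most $s_2$.

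The starts with $\limsup_j\|\mathbf m(2^j)\|^{1/j}\le s_2$ form a subspace $Z$. It is proper: by invertibility, some start has $y_j=0$ at a given large $j$, and this start belongs to the first case.

Let $\mathbf m(1)\notin Z$. By eqn (A6), uniformly for $2^{j+1}\le t\le2^{j+2}$,

$$\mathbf m(t)/\|\mathbf m(2^j)\|=(t/2^j)^{-a\lambda}\,\mathbf u(2^j)+o(1).$$

This gives eqn (8). It also gives $\mathbf u(t)-\mathbf u(2^j)\to0$ on that range, so the sign settles when $\dim\mathcal M=1$. QED.

### 3. The Proof of Part (2) of Theorem 1

We use Theorem 2, which is proved independently in the next section.

Fix $\alpha$. The process $\log\|\Pi(s,t)\|$ is stationary, subadditive, and nonpositive. For such a process over an ergodic system, the time average converges almost surely to a constant in $[-\infty,0]$ (Kingman, 1973). Hence $\Lambda_T(\alpha)\to\Lambda(\alpha)\in[0,\infty]$, where $\Lambda(\alpha)$ is nonrandom.

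By the Borel-Cantelli lemma, $|\mathbf v_T^T\mathbf u(1)|>T^{-2}$ for all large $T$. Equation (A3) therefore gives

$$\frac1T\sum_{t\le T}\ell(t)\to\Lambda(\alpha)\quad\text{almost surely}. \tag{A11}$$

Birkhoff's theorem, applied to a unit vector in $\mathcal M$, gives $\limsup\lambda_T\le\lambda$ almost surely. By Fubini's theorem, there is an input sequence for which this holds and $\Lambda_T(\alpha)\to\Lambda(\alpha)$ for almost every $\alpha$. Apply Fatou's lemma to eqn (11), both in the integrals defining the norms and in the sum. With $b_k=\|(\Lambda-\lambda)_+\|_k$, we get

$$\sum_kb_k\le130\lambda.$$

Choose positive numbers $\delta_k\to0$ with $\sum_kb_k/\delta_k<\infty$, and set

$$\mathcal E=\bigcup_k\{\alpha\in I_k:\Lambda(\alpha)>\lambda+\delta_k\}.$$

Markov's inequality gives $1/\log(2/p_k)\le b_k/\delta_k$, so $\mathcal E$ is thin. By construction, $\limsup\Lambda(\alpha)\le\lambda$ as $\alpha\to0$ outside $\mathcal E$.

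It remains to pass from the contraction rate to the direction. Fix a rational $\eta>0$ and choose $K$ as in eqn (A4). Apply the Lemma to $M(t)=\mathbf u(t)\mathbf u(t)^T$. By eqns (A2) and (A11) and the Cauchy-Schwarz inequality, its variation per step is asymptotically at most $6\sqrt{\alpha\Lambda(\alpha)}$. Also $\mathbf u^TY_K\mathbf u\le(1+\alpha K)^2\rho^2$. Therefore, as $T\to\infty$,

$$\lambda+\frac gT\sum_{t\le T}d(\mathbf u(t))^2-2\eta-6C\sqrt{\alpha\Lambda(\alpha)}-o(1)\le\frac{(1+\alpha K)^2}T\sum_{t\le T}\rho(t)^2\le(1+\alpha K)^2\Lambda(\alpha)+o(1).$$

Here $K$, $C$, and $\Lambda(\alpha)$ are nonrandom. Let $\alpha\to0$ outside $\mathcal E$, and then let $\eta\to0$. The essential suprema of both upper limits in eqn (9) tend to zero, and we take the larger one as $\varepsilon(\alpha)$. QED.

### 4. The Proof of Theorem 2

Equation (12) follows from eqns (A2) and (A3). To prove eqn (11), let $\mathbf c$ be a unit vector with $\sum_t(\mathbf c^T\mathbf x(t))^2=T\lambda_T$. Consider the rational function

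$$f(\alpha)=\mathbf c^T\Pi(1,T+1)\mathbf c.$$

It satisfies $f(0)=1$ and $f'(0)=-T\lambda_T$. For $\operatorname{Re}\alpha\ge0$, each $A(t)$ is a normal matrix with eigenvalues $1$ and

$$\frac{1+\alpha(r(t)-\|\mathbf x(t)\|^2)}{1+\alpha r(t)}.$$

These have modulus at most one. Hence $|f|\le1$ on the closed right half-plane.

Let $\zeta_1,\zeta_2,\ldots$ be the finitely many zeros of $f$ in the open right half-plane, with multiplicity. Put

$$G(\alpha,\zeta)=\log\Big|\frac{\alpha+\bar\zeta}{\alpha-\zeta}\Big|,\qquad h(\alpha)=-\log|f(\alpha)|-\sum_jG(\alpha,\zeta_j).$$

The function $f(\alpha)\prod_j(\alpha+\bar\zeta_j)/(\alpha-\zeta_j)$ is bounded, analytic, and free of zeros in the open half-plane. Its modulus on the imaginary axis is at most one. By the maximum principle, $h$ is a nonnegative harmonic function.

Harnack's inequality for the half-plane shows that $h(\alpha)/\alpha$ is nonincreasing for real $\alpha>0$. Evaluating its limit at zero gives

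$$0\le\frac{h(\alpha)}{\alpha T}\le\lambda_T-\sum_j\omega_j,\qquad \omega_j=\frac2T\operatorname{Re}\frac1{\zeta_j}>0.$$

Since $\|\Pi(1,T+1)\|\ge|f(\alpha)|$, it follows that

$$\sum_j\omega_j\le\lambda_T,\qquad \Lambda_T(\alpha)-\lambda_T\le\sum_j\omega_j\big(J(\alpha,\zeta_j)-1\big),\qquad J(\alpha,\zeta)=\frac{G(\alpha,\zeta)}{2\alpha\operatorname{Re}(1/\zeta)}. \tag{A12}$$

Write $\zeta=|\zeta|e^{i\varphi}$ and $s=\alpha/|\zeta|$. Then

$$J=\frac1{4s\cos\varphi}\log\Big(1+\frac{4s\cos\varphi}{|s-e^{i\varphi}|^2}\Big)\le\frac1{|s-e^{i\varphi}|^2}.$$

For $s\ge2$ this gives $J\le1$. For $s\le1/2$ it gives $J-1\le(1-s)^{-2}-1\le6s$.

Now let $1/2<s<2$. If $\cos\varphi\le1/2$, then $J\le1/\sin^2\varphi\le4/3$. If $\cos\varphi>1/2$, then $J\le2G\le2\log(3/|1-s|)$. In all cases,

$$(J-1)_+\le\kappa(s):=\begin{cases}6s,&s\le1/2,\\ 2\log(3/|1-s|),&1/2<s<2,\\ 0,&s\ge2.\end{cases} \tag{A13}$$

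We bound the norms of $\alpha\mapsto\kappa(\alpha/|\zeta|)$. At most three octaves meet the range $1/2<s<2$, and each has length at least $1/4$ in the variable $s$. We have $\kappa(s)\le2\log(3/|1-s|)$ throughout $(0,2)$. So the mean of $e^{\kappa/40}$ over such an octave is at most

$$1+4\int_0^2\Big[\Big(\frac3{|1-s|}\Big)^{1/20}-1\Big]ds=1+8\Big(\frac{20}{19}\,3^{1/20}-1\Big)<2.$$

Each of these octaves therefore contributes at most $40$. The octaves contained in $s\le1/2$ contribute at most $(3+\frac32+\cdots)/\log2<9$, and the others contribute zero. The total is below $130$ for every $\zeta$.

The triangle inequality for $\|\cdot\|_k$ and eqn (A12) now give eqn (11). QED.

### 5. The Proof of Proposition 1

Let $N(y)$ be the number of times $t$ with $\alpha(t)y\ge1$. Since $t\alpha(t)\to\infty$, we have $N(y)/y\to\infty$. Choose $2\le y_1<y_2<\cdots$ with $N(y_i)\ge2^iy_i$.

Put $\mathbf v=(1,1)^T/\sqrt2$. Let $\mathbf x=\sqrt{y_i}\,\mathbf v$ with probability $2^{-i}/y_i$, for $i\ge1$, and let $\mathbf x=(0,1)^T$ with the remaining probability $\pi_0\ge1/2$. Then $R=\mathbf v\mathbf v^T+\operatorname{diag}(0,\pi_0)$. The vector $\mathbf v$ is not an eigenvector of $R$. Thus $\mathcal M$ is a line that is neither parallel nor perpendicular to $\mathbf v$.

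Consider the events that $\mathbf x(t)$ is parallel to $\mathbf v$ and $\alpha(t)\|\mathbf x(t)\|^2\ge1$. They are independent, and their probabilities sum to $\sum_i2^{-i}N(y_i)/y_i=\infty$. So almost surely infinitely many occur. Each such step at least halves the component of $\mathbf m$ along $\mathbf v$ and preserves the perpendicular component. This is incompatible with $d(\mathbf u(t))\to0$. QED.

### 6. The Proof of Theorem 3

Put $L_j=\frac12\log(1/p_j)$. Choose $j_0$ so that $\sum_{j\ge j_0}2/L_j\le0.01$. Then $L_j\ge200$ for $j\ge j_0$. For $j<j_0$ set $k_j=j$.

We construct finite words $W_j$ whose letters are unit vectors. The word $W_{j_0}$ consists of one copy of $(1,0)^T$ and three copies of $(0,1)^T$.

*The inductive step.* Suppose that $W_j$ is given, with length $|W_j|$ and empirical correlation matrix $\hat R_j$. Let $\mathbf c_1,\mathbf c_2$ be orthonormal eigenvectors of $\hat R_j$, with eigenvalues $\mu_1\le\mu_2$. Here $\mu_1+\mu_2=1$. Put

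$$\mathbf v_\pm=\tfrac{\sqrt3}2\mathbf c_1\pm\tfrac12\mathbf c_2,\qquad s=\log(3+2\sqrt3)<2,\qquad B(\tau)=e^{-\tau s\mathbf v_-\mathbf v_-^T}e^{-\tau s\mathbf v_+\mathbf v_+^T}.$$

Since $e^s\tan30^\circ=\tan75^\circ$, the two factors of $B(1)$ turn $\mathbf c_1$ through $45^\circ$ in opposite senses. Both factors are symmetric, so $\mathbf c_1^TB(1)\mathbf c_1=0$. Moreover $\|B(\tau)\|\le1$ and $\|B'(\tau)\|\le4$ for $\tau\ge0$. Hence

$$|\mathbf c_1^TB(\tau)\mathbf c_1|\le4p_j=4e^{-2L_j}\quad\text{for }1\le\tau\le1+p_j. \tag{A14}$$

For a large integer $k$, let $N=\lfloor2^kL_j/|W_j|\rfloor$ and $N'=\lfloor2^ks\rfloor$. With powers denoting repetition, define

$$W_{j+1}=W_j^{N}\ \mathbf v_+^{N'}\ \mathbf v_-^{N'}\ W_j^{N}.$$

Let $\Pi_{j+1}(\alpha)$ be the product of the matrices $A(t)$ along this word. The product along one copy of $W_j$ is $I-\alpha|W_j|\hat R_j+O(\alpha^2)$. So, as $k\to\infty$, uniformly for $1\le\tau\le2$,

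$$\Pi_{j+1}(\tau2^{-k})\to e^{-\tau L_j\hat R_j}B(\tau)e^{-\tau L_j\hat R_j}.$$

Let $1\le\tau\le1+p_j$, and write this limit in the basis $\mathbf c_1,\mathbf c_2$. By eqn (A14), its first diagonal entry has modulus at most $4e^{-\tau L_j}$. Each other entry has modulus at most $e^{-\tau L_j}$, because $2\mu_2\ge\mu_1+\mu_2=1$. Its norm is therefore at most $7e^{-\tau L_j}$.

The fraction of new letters, $\theta_j=2N'/|W_{j+1}|$, tends to $s/(L_j+s)<2/L_j$. Choose $k=k_j>k_{j-1}$ so large that $N\ge1$, $\theta_j\le2/L_j$, and $\|\Pi_{j+1}(\tau2^{-k_j})\|\le8e^{-\tau L_j}$ for $1\le\tau\le1+p_j$. Since $|W_{j+1}|\le2^{k_j}(2L_j+4)$, every gain $\alpha=\tau2^{-k_j}$ in this range satisfies

$$-\frac{\log\|\Pi_{j+1}(\alpha)\|}{\alpha|W_{j+1}|}\ge\frac{L_j-3}{2L_j+4}\ge0.487. \tag{A15}$$

*The input process.* We use the standard rank-one construction by cutting and stacking (see Ferenczi, 1997). Suppose each $W_{j+1}$ consists of at least two copies of $W_j$ and a fraction $\theta_j$ of new letters, with $\sum\theta_j<\infty$. The construction gives an ergodic probability-preserving system with towers of heights $|W_j|$ and measures $\prod_{i\ge j}(1-\theta_i)$. Labeling the levels by the letters gives a stationary ergodic input. By Birkhoff's theorem, almost surely, for every $j\ge j_0$, disjoint copies of $W_j$ cover a set of times of density at least $0.99$.

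In particular, $R$ equals $0.99\operatorname{diag}(\frac14,\frac34)$ plus a positive semidefinite matrix of trace $0.01$. Hence $0.24\le\lambda\le0.26$, this eigenvalue is simple, and

$$\mathbf u^TR\mathbf u=\lambda+(1-2\lambda)d(\mathbf u)^2\le0.26+0.52\,d(\mathbf u)^2. \tag{A16}$$

*Failure of learning.* Take a gain covered by eqn (A15), and any nonzero start. All factors outside the copies of $W_{j+1}$ are contractions. So eqns (A3) and (A15) give

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\ell(t)\ge0.99\times0.487>0.482.$$

Put $y=(\mathbf u^T\mathbf x)^2\in[0,1]$. Convexity of the exponential function gives

$$\|A\mathbf u\|^2=1-y+y(1+\alpha)^{-2}\ge(1+\alpha)^{-2y},$$

and therefore $\ell(t)\le(\mathbf u(t)^T\mathbf x(t))^2$.

Apply the Lemma with $K=1$, $\eta=0.001$, and $M(t)=\mathbf u(t)\mathbf u(t)^T$, whose increments have norm at most $4\alpha$. For all sufficiently large $j$,

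$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbf u(t)^TR\mathbf u(t)\ge0.481-4C\alpha\ge0.48.$$

Equation (A16) now gives eqn (13), since $0.22/0.52>0.4$. QED.
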